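# Distributed generalized Nash equilibrium seeking without leaving the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed, single-loop, constant-step algorithm that converges to a variational generalized Nash equilibrium when the pseudo-gradient is monotone and Lipschitz continuous on the coupled feasible set only. Started at a Slater point, it plays only action profiles that satisfy the coupling constraints. It uses one gradient evaluation and one communication round per iteration, and its last iterate has residual and equilibrium gap $O(1/k)$. This order is optimal for the gap. Under the same hypotheses, the distributed forward-backward-forward algorithm can diverge.

## I. Introduction

In a generalized Nash equilibrium problem, selfish agents compete for shared resources, such as the capacity of a market or of a power line [1]. Distributed algorithms for computing a variational equilibrium (v-GNE) usually dualize the shared constraints and apply operator splitting to the resulting inclusion. Yi and Pavel [2] did this for strongly monotone games. Franci, Staudigl and Grammatico [3, Thm. 1] proved that a distributed forward-backward-forward (FBF) method converges for pseudo-gradients that are merely monotone and Lipschitz continuous. Anchoring [4]–[9] has since provided last-iterate rates $O(1/k)$ for inclusions of this type.

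These primal-dual methods enforce the shared constraints only in the limit. The agents therefore evaluate their gradients at infeasible profiles, and the game has to be monotone there too. The same holds for recent methods for functional constraints [10]–[13]. Methods that project onto the coupled feasible set, such as [8], avoid this, but that projection is a centralized operation. Without it, feasibility at all times has been obtained for resource allocation problems [14], [15], for "benign" games [16], and for continuous-time dynamics based on control barrier functions [17]. We know of no distributed algorithm that keeps all plays feasible and attains the rate $O(1/k)$ in merely monotone games.

In this paper we construct one. It improves [3, Thm. 1] in three ways.

1. The pseudo-gradient needs to be defined, monotone and Lipschitz continuous only on the coupled feasible set. Some games of this class cannot be made monotone by any change of the costs outside that set.
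2. Every profile at which gradients are evaluated is feasible.
3. The played profiles converge to a v-GNE, with residual and gap $O(1/k)$, using one communication round per iteration instead of two.

The first two points, and their compatibility with the optimal rate, are the contribution. The price is that the agents start from a strictly feasible profile and choose one scalar parameter above an explicit threshold.

Our iteration is a variant of the anchored Popov methods of Tran-Dinh and Luo [7] and Cai and Zheng [8], and its potential function is of the type used in [5]–[9]. A vanishing safety margin appears in [14]. The new step is to place the anchor away from the initial point, so that the initial point lies exactly on the regularization path. The residual then stays close to a known multiple of the initial residual, whose multiplier part is the initial slack. Feasibility and the decrease of the potential follow together by induction.

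*Notation.* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $\Psi\succ0$, we set $\langle u,v\rangle_\Psi=\langle\Psi u,v\rangle$, with norm $\|\cdot\|_\Psi$. The normal cone of a set $Q$ is $\mathsf N_Q$, and $\dagger$ denotes the pseudo-inverse. The resolvent of $T$ is $\mathrm J_T=(\mathrm{Id}+T)^{-1}$, and $\operatorname{prox}_g=\mathrm J_{\partial g}$. If $T$ is maximally monotone, its graph is closed and both $\mathrm J_T$ and $\mathrm{Id}-\mathrm J_T$ are nonexpansive [18].

## II. Mathematical Setup: Games That Are Monotone on the Feasible Set

Each of $N\ge2$ agents chooses $x_i\in\mathbb R^{n_i}$ and has cost $f_i(x_i,x_{-i})+g_i(x_i)$. We write $x=\operatorname{col}(x_1,\dots,x_N)$ and $g(x)=\sum_ig_i(x_i)$.

**Standing Assumption 1 (Local cost).** Each $g_i$ is proper, convex and lower semicontinuous, with closed domain $\Omega_i$.

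With $\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^m$, the coupled feasible set is
$$\mathcal X=\{x\in\Omega: Ax\le b\}.$$

**Standing Assumption 2 (Slater point).** The initial profile $x^0\in\Omega$ satisfies $b-Ax^0\ge\delta\mathbf 1_m$ for some $\delta>0$, and agent $i$ knows a subgradient $\xi_i^0\in\partial g_i(x_i^0)$.

If $g_i$ is an indicator function, one can take $\xi_i^0=0$. In general, a strictly feasible point can be moved slightly into the relative interior of $\Omega$, where subgradients exist.

**Standing Assumption 3 (Monotonicity on $\mathcal X$).** The pseudo-gradient $F(x)=\operatorname{col}(\nabla_{x_i}f_i(x))_{i=1}^N$ exists on $\mathcal X$, and it is monotone and $\ell$-Lipschitz continuous on $\mathcal X$.

Nothing is assumed about the $f_i$ outside $\mathcal X$. In [3], these properties are required on $\Omega$.

A profile $x^*$ is a *v-GNE* if there is a common multiplier $\lambda^*$ such that
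$$0\in F(x^*)+\partial g(x^*)+A^\top\lambda^*,\qquad Ax^*-b\in\mathsf N_{\mathbb R^m_{\ge0}}(\lambda^*).\tag{1}$$
Define
$$\Gamma(x,y)=\langle F(x),x-y\rangle+g(x)-g(y).$$
By Slater's condition, $x^*\in\mathcal X$ is a v-GNE if and only if $\Gamma(x^*,y)\le0$ for all $y\in\mathcal X$. We measure accuracy by
$$\operatorname{gap}_R(x)=\sup\{\Gamma(x,y):y\in\mathcal X,\ \|y-x^0\|\le R\}.$$
If $x\in\mathcal X$ and $R\ge\operatorname{diam}\mathcal X$, no agent can gain more than $\operatorname{gap}_R(x)$ by a feasible unilateral deviation.

**Standing Assumption 4 (Existence).** The game has a v-GNE.

This is automatic for bounded $\mathcal X$, by Brouwer's theorem.

## III. Feasible Distributed Equilibrium Seeking via Operator Splitting

The information structure is that of [3]. Agent $i$ knows $f_i,g_i,A_i,b_i$ and observes the actions that enter its cost. It keeps a multiplier estimate $\lambda_i\in\mathbb R^m_{\geq 0}$, which it exchanges with its neighbours in a graph with weights $w_{ij}\ge0$.

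**Standing Assumption 5 (Graph connectivity).** The graph is undirected and connected.

Let $L$ be its Laplacian, with eigenvalues $0=s_1<s_2\le\dots\le s_N$. Put
$$S=L^{1/2}\otimes I_m,\qquad \mathbf A=\operatorname{diag}(A_i),\qquad \bar b=\operatorname{col}(b_i),\qquad \alpha=\max_i\|A_i\|.$$
For $u=(x,z,\lambda)$, define
$$\begin{aligned}
\mathcal Bu&=(\mathbf A^\top\lambda,\ S\lambda,\ -\mathbf Ax-Sz),\\
\mathcal Du&=\mathcal Bu+(F(x),0,\bar b),\\
\mathcal Cu&=\partial g(x)\times\{0\}\times\mathsf N_{\mathbb R^{mN}_{\ge0}}(\lambda).
\end{aligned}$$
These operators are adapted from [2], [3]. The matrix $S$ appears only in the analysis. The operator $\mathcal C$ is the subdifferential of a convex function $\varphi$, equal to $g(x)$ if $\lambda\ge0$ and to $+\infty$ otherwise. Since $\mathcal B$ is skew-symmetric, $\mathcal D$ and $\mathcal C+\mathcal D$ are monotone on
$$\mathcal K=\mathcal X\times\mathbb R^{mN}\times\mathbb R^{mN}_{\ge0}.$$
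Let $\mathcal Z=\{u\in\mathcal K:0\in\mathcal Cu+\mathcal Du\}$. For $y\in\mathcal X$, put $z(y)=S^\dagger(\bar b-\mathbf Ay)$ and $\bar u(y)=(y,z(y),0)$.

**Lemma 1.** *The following statements hold.*

*(i) If $(x^*,\lambda^*)$ solves (1), then $(x^*,z(x^*),\mathbf 1_N\otimes\lambda^*)\in\mathcal Z$. Conversely, every point of $\mathcal Z$ has the form $(x^*,z,\mathbf 1_N\otimes\lambda^*)$, where $(x^*,\lambda^*)$ solves (1).*

*(ii) If $u=(x,z,\lambda)\in\mathcal K$, $w\in\mathcal Cu+\mathcal Du$ and $y\in\mathcal X$, then $\Gamma(x,y)\le\langle w,u-\bar u(y)\rangle$.*

*Proof.* The kernel of $S$ is the consensus subspace, so
$$\bar b-\mathbf Ay-Sz(y)=\tfrac1N\mathbf 1_N\otimes(b-Ay).\tag{2}$$
This gives the first part of (i). Conversely, at a point of $\mathcal Z$ we have $S\lambda=0$, so the multipliers agree. Summing the third block over the agents then gives (1).

For (ii), the subgradient inequality and skew-symmetry yield
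$$\langle w,u-\bar u(y)\rangle\ge\Gamma(x,y)+\langle\bar b-\mathbf Ay-Sz(y),\lambda\rangle.$$
The last term is nonnegative by (2). ∎

### A. Limits of forward-backward-forward splitting

We first show that the FBF algorithm of [3] does not cover our setting.

**Example 1 (Divergence).** Take two scalar agents with $g_i=0$, $A_i=1$, $b_i=0$ and
$$f_i(x)=\tfrac12(x_1-x_2)^2-x_i-\tfrac12\max\{x_1+x_2,0\}^2.$$
Each $f_i$ is convex in $x_i$, and $F$ is globally Lipschitz continuous and monotone on $\mathcal X$. The only v-GNE is $0$, with multiplier $1$.

Run FBF from the origin with any common step size $t>0$. By symmetry, both agents hold the same pair $(x,\lambda)$, and all Laplacian terms vanish. Put $\eta=1+x-\lambda$ and $Q=\{x\ge0,\lambda\ge0,\eta\ge1\}$. At a point of $Q$, the forward direction changes $(x,\lambda,\eta)$ at the nonnegative rates $(x+\eta,x,\eta)$. Hence the intermediate point lies in $Q$, and the projection is inactive. The next iterate is the current one plus $t$ times the forward direction at the intermediate point. It lies in $Q$, and $x$ has increased by at least $t$. Thus $x^k\to\infty$.

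The first iterate is interior to $Q$, so divergence also occurs from all sufficiently close strictly feasible starting points.

In general, redefining the costs outside $\mathcal X$ cannot restore the hypotheses of [3].

**Example 2 (No monotone extension).** Let $g_1,g_2$ be the indicator of $[-1,1]$, let $f_1=-f_2=(1-x_1^2)x_2$, and impose $x_2\le0$. Then $F(x)=(-2x_1x_2,\ x_1^2-1)$. The symmetric part of its Jacobian is $\operatorname{diag}(-2x_2,0)$, so $F$ is monotone on $\mathcal X$.

The pair $((t,0),\lambda)$ solves (1) exactly when $|t|\le 1$ and $\lambda=1-t^2$. The solution set of (1) is therefore not convex. This set depends only on $F|_{\mathcal X}$, and it would be convex if $F$ were continuous and monotone on $\Omega$ [19, Thm. 2.3.5]. So $F|_{\mathcal X}$ has no continuous monotone extension to $\Omega$.

### B. Splitting with a displaced anchor

Fix step sizes $\rho_i,\tau_i,\sigma>0$ and a number $a_0\ge1$. Put
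$$a_k=a_0+k,\qquad \theta_k=1-2/a_k,\qquad h=F(x^0)+\xi^0.$$

---

**Algorithm 1: Feasible anchored splitting**

*Initialization.* Agent $i$ sets $x_i^{-1}=x_i^0$ and $\chi_i^0=x_i^0+\rho_i\xi_i^0$. It sets $\lambda_i^{-1},\lambda_i^0,\mu_i^0,\zeta_i^{-1},\zeta_i^0$ to zero. Its anchors are
$$\hat x_i=x_i^0+a_0\rho_ih_i,\qquad\hat\lambda_i=a_0\tau_i(b_i-A_ix_i^0).$$

*Iteration $k\ge1$.* Agent $i$:

(1) Computes
$$\begin{aligned}
\tilde x_i^k&=\operatorname{prox}_{\rho_ig_i}\big(\chi_i^{k-1}+\theta_k(x_i^{k-1}-x_i^{k-2})\big),\\
\tilde\zeta_i^k&=\zeta_i^{k-1}+\theta_k(\zeta_i^{k-1}-\zeta_i^{k-2}),\\
\tilde\lambda_i^k&=\max\big\{0,\ \mu_i^{k-1}+\theta_k(\lambda_i^{k-1}-\lambda_i^{k-2})\big\}.
\end{aligned}$$

(2) Plays $\tilde x_i^k$, observes $\nabla_{x_i}f_i(\tilde x^k)$, receives $\tilde\lambda_j^k$ from its neighbours, and updates
$$\begin{aligned}
\chi_i^k&=x_i^{k-1}+\tfrac1{a_k}(\hat x_i-x_i^{k-1})-\rho_i\big(\nabla_{x_i}f_i(\tilde x^k)+A_i^\top\tilde\lambda_i^k\big),\\
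\zeta_i^k&=(1-\tfrac1{a_k})\zeta_i^{k-1}-\sigma\textstyle\sum_jw_{ij}(\tilde\lambda_i^k-\tilde\lambda_j^k),\\
\mu_i^k&=\lambda_i^{k-1}+\tfrac1{a_k}(\hat\lambda_i-\lambda_i^{k-1})+\tau_i(A_i\tilde x_i^k-b_i+\tilde\zeta_i^k),\\
x_i^k&=\operatorname{prox}_{\rho_ig_i}(\chi_i^k),\qquad\lambda_i^k=\max\{0,\mu_i^k\}.
\end{aligned}$$

---

To write this compactly, let $\rho,\tau$ be the block-diagonal step size matrices, and put $\Psi=\operatorname{diag}(\rho^{-1},\sigma^{-1}I,\tau^{-1})$ and $\mathrm J=\mathrm J_{\Psi^{-1}\mathcal C}$. Define
$$u^{-1}=u^0=(x^0,0,0),\qquad v^0=u^0+\Psi^{-1}(\xi^0,0,0),$$
$$w^0=(h,0,\bar b-\mathbf Ax^0)\in\mathcal Cu^0+\mathcal Du^0,\qquad\hat u=u^0+a_0\Psi^{-1}w^0.$$
With $u^k=(x^k,z^k,\lambda^k)$, $p^k=(\tilde x^k,\tilde z^k,\tilde\lambda^k)$, $v^k=(\chi^k,z^k,\mu^k)$ and the substitution $\zeta=Sz$, Algorithm 1 reads
$$\begin{aligned}
p^k&=\mathrm J\big(v^{k-1}+\theta_k(u^{k-1}-u^{k-2})\big),\\
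v^k&=u^{k-1}+\tfrac1{a_k}(\hat u-u^{k-1})-\Psi^{-1}\mathcal Dp^k,\\
u^k&=\mathrm Jv^k.
\end{aligned}\tag{3}$$

We impose one condition on the step sizes and one on $a_0$.

**Assumption 1.** With $\bar\rho=\max_i\rho_i$ and $\bar\tau=\max_i\tau_i$,
$$\bar\rho\ell+\sqrt{\bar\tau(\bar\rho\alpha^2+\sigma s_N)}\le\tfrac13.$$

Fix $u^*\in\mathcal Z$, and define $M,\nu,\gamma\ge0$ by
$$M^2=\|u^0-u^*\|_\Psi^2+2a_0\langle w^0,u^0-u^*\rangle,\qquad\nu^2=\sum_i\tau_i^{-1},\qquad\gamma=\|\rho^{1/2}h\|.$$
The inner product is nonnegative by monotonicity on $\mathcal K$.

**Assumption 2.** $a_0\delta\ge\nu(4M+\gamma)$.

Since $M=O(\sqrt{a_0})$, Assumption 2 holds for all sufficiently large $a_0$, whatever the step sizes. We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then Algorithm 1 is well defined, and the following hold.*

*(i) Every play is feasible. For all $k\ge0$, $\tilde x^{k+1}\in\Omega$ and*
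$$b-A\tilde x^{k+1}\ge\frac{a_0\delta}{4a_k}\mathbf 1_m.$$

*(ii) For all $k\ge0$, there is $w\in\mathcal Cp^{k+1}+\mathcal Dp^{k+1}$ with*
$$\|w\|_{\Psi^{-1}}\le\frac{a_0\|w^0\|_{\Psi^{-1}}+6M}{a_0+k}.$$
*Moreover, for all $y\in\mathcal X$,*
$$\Gamma(\tilde x^{k+1},y)\le\frac{a_0\langle h,x^0-y\rangle+M\big(23M+3\gamma+6\|\bar u(y)-u^0\|_\Psi\big)}{a_0+k}.\tag{4}$$

*(iii) The sequence $(p^k)$ converges to a point of $\mathcal Z$. In particular, $\tilde x^k$ converges to a v-GNE, and all $\tilde\lambda_i^k$ converge to a common multiplier for it.*

*Proof.* Proposition 2 bounds the iterates for as long as they remain in $\mathcal K$. Proposition 3 shows that these bounds keep the next iterates in $\mathcal K$, which gives (i). Propositions 4 and 5 give (ii) and (iii). All four are proved in the Appendix. ∎

*Remark 1.* Assumption 2 and the margin $\delta$ serve only to keep the iterates in $\mathcal K$. Suppose that $F$ is monotone and Lipschitz continuous on $\Omega$, as in [3], and that (1) has a solution. Then we may replace $\mathcal X$ by $\Omega$ in the definition of $\mathcal K$, and membership is automatic. Parts (ii) and (iii) then hold for every $a_0\ge1$ and every $x^0\in\operatorname{dom}\partial g$.

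### C. Explicit tuning and optimality of the rate

The parameters can be chosen without knowing $u^*$ or the multipliers. Let $R>0$ bound the distance from $x^0$ to some v-GNE; any positive upper bound on $\operatorname{diam}\mathcal X$ will do. Let $G>0$ bound $\|h\|$, and let $\beta$ be the distance from $\bar b-\mathbf Ax^0$ to the consensus subspace. Choose
$$\kappa\ge\max\Big\{1,\ \sqrt{\frac{Ns_N}{s_2}}\,\frac{\alpha R+\beta}{\delta}\Big\},$$
and set $\Lambda=\ell R^2+30\kappa GR$ and $c=\kappa\delta/(\sqrt NR)$.

**Theorem 2.** *Take common step sizes and an offset given by*
$$\rho=\frac{R^2}{6\Lambda},\qquad\sigma=\frac{\rho c^2}{s_N},\qquad\tau=\frac1{72\rho c^2},\qquad a_0=60\kappa.$$
*Then the conclusions of Theorem 1 hold, and for all $k\ge0$,*
$$\operatorname{gap}_R(\tilde x^{k+1})\le\frac{500\,(\ell R^2+30\kappa GR)}{k+60\kappa}.$$

*Proof.* We have $c\ge\sqrt{s_N/s_2}\,(\alpha+\beta/R)\ge\alpha$. Hence $\rho\ell\le1/6$ and $\tau(\rho\alpha^2+\sigma s_N)\le1/36$, which gives Assumption 1.

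If $y\in\mathcal X$ and $\|y-x^0\|\le R$, then $\|z(y)\|\le(\alpha R+\beta)/\sqrt{s_2}$. Therefore
$$\|\bar u(y)-u^0\|_\Psi^2\le2R^2/\rho=12\Lambda.\tag{5}$$
Take $u^*=(x^*,z(x^*),\mathbf 1_N\otimes\lambda^*)$ with $\|x^*-x^0\|\le R$. Then
$$0\le\langle w^0,u^0-u^*\rangle=\langle h,x^0-x^*\rangle-\langle b-Ax^0,\lambda^*\rangle\le GR-\delta\|\lambda^*\|.$$
So $\|\lambda^*\|\le GR/\delta$. Since $\nu^2=12\kappa^2\delta^2/\Lambda$ and $\kappa GR\le\Lambda/30$,
$$M^2\le12\Lambda+\nu^2\|\lambda^*\|^2+2a_0GR\le\big(12+\tfrac{12}{900}+4\big)\Lambda.$$
Thus $M\le4.1\sqrt\Lambda$. Also $\gamma\le GR/\sqrt{6\Lambda}\le0.02\sqrt\Lambda$. It follows that $\nu(4M+\gamma)\le57\kappa\delta$, which gives Assumption 2.

Finally, by (5), the numerator in (4) is at most $2\Lambda+4.1\,(94.3+0.06+20.8)\Lambda\le500\Lambda$. ∎

We have not optimized the constants. The following standard chain construction [20], [21] shows that the order $\ell R^2/k$ cannot be improved. We include it for completeness.

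**Proposition 1.** *For all $\ell,R>0$ and $k\ge1$, there is a game satisfying the standing assumptions, with $x^0=0$ and admissible values $\kappa=1$ and $G\le\ell R$, that has the following property. If each agent always plays in the span of its previously observed gradients, then the $k$-th play after $x^0$ has $\operatorname{gap}_R\ge\ell R^2/(8(k+1))$.*

*Proof.* Let $q=k+1$, $N=2$, $x_1,x_2\in\mathbb R^q$, $g=0$, $A=0$ and $b_1=b_2=1$. Let $T$ have entries $\ell/2$ on the diagonal, $-\ell/2$ on the subdiagonal and zero elsewhere. Set
$$f_1=-f_2=\langle x_2,Tx_1-t\mathbf e_1\rangle,\qquad t=\frac{\ell R}{4\sqrt q}.$$
Then $F$ is affine with a skew-symmetric linear part of norm at most $\ell$. It vanishes at $x^*=((2t/\ell)\mathbf 1_q,0)$, and $\|x^*\|=R/2$. Since $\langle F(x),x-x^*\rangle=0$, we have $\operatorname{gap}_R(x)\ge\frac R2\|F(x)\|$.

By induction, both actions of the $j$-th play are supported on the first $j$ coordinates. At the $k$-th play, the entries of $Tx_1-t\mathbf e_1$ therefore sum to $-t$. Hence $\|F(x)\|\ge t/\sqrt q=\ell R/(4q)$. ∎

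We do not claim that the dependence on $\kappa$ in Theorem 2 is optimal.

### D. Beyond monotonicity

Because its outputs are exactly feasible, Algorithm 1 can be combined with the inexact proximal point argument of [22] under a condition imposed on $\mathcal X$ alone. In this subsection, $F$ is $\ell$-Lipschitz continuous on $\mathcal X$, with $\ell>0$, but need not be monotone.

**Assumption 3.** $\operatorname{diam}\mathcal X\le R$, and there is a *Minty point*, that is, some $x^*\in\mathcal X$ with $\Gamma(x,x^*)\ge0$ for all $x\in\mathcal X$.

Put $y^0=x^0$. At stage $t\ge0$, agent $i$ adds $\frac\ell2\|x_i-y_i^t\|^2$ to its original cost $f_i$. The agents run $(t+1)^2$ iterations of Algorithm 1 from $x^0$, tuned as in Theorem 2 with $2\ell$ and $G+\ell R$ in place of $\ell$ and $G$. The last play is $y^{t+1}$.

**Corollary 1.** *Under Assumption 3, every play is feasible and every cluster point of $(y^t)$ is a v-GNE. If every v-GNE is a Minty point, then $(y^t)$ converges. This is the case when the $g_i$ are indicator functions and $F$ is pseudomonotone on $\mathcal X$.*

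*Proof.* The map $F+\ell(\mathrm{Id}-y^t)$ is monotone and $2\ell$-Lipschitz continuous on $\mathcal X$. Theorem 2 gives feasibility and
$$\Gamma(y^{t+1},y)+\ell\langle y^{t+1}-y^t,y^{t+1}-y\rangle\le\varepsilon_t\qquad(y\in\mathcal X),\tag{6}$$
where $\varepsilon_t=O((t+1)^{-2})$. Taking a Minty point $x^*$ for $y$ yields
$$\|y^{t+1}-x^*\|^2+\|y^{t+1}-y^t\|^2\le\|y^t-x^*\|^2+2\varepsilon_t/\ell.$$
Hence $\|y^t-x^*\|$ converges and $y^{t+1}-y^t\to0$. By (6) and lower semicontinuity of $g$, every cluster point is a v-GNE. If a cluster point is a Minty point, the distance to it converges, necessarily to zero. ∎

## IV. Case Study: A Cournot Game with a Capacity Constraint

Consider a single-market version of the Cournot game in [3], with a nonlinear price. There are $N=20$ firms with linear production costs and outputs $x_i\in[0,3/2]$. The total supply $s=\sum_ix_i$ must satisfy $s\le1$, and the price is $\bar P-s-s^4/4$. The Jacobian of the pseudo-gradient is
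$$\nabla F(x)=(1+s^3)(I+\mathbf 1\mathbf 1^\top)+3s^2x\mathbf 1^\top.$$
Since $\|x\|\le s$,
$$v^\top\nabla F(x)v\ge\big(1-\tfrac12s^3\big)\big(\|v\|^2+(\mathbf 1^\top v)^2\big).$$
So $F$ is monotone on $\mathcal X$. It is not monotone on $\Omega$: for $x=\frac32\mathbf e_1$ and $v=(1,-\frac2{19},\dots,-\frac2{19})$, the quadratic form equals $-69/152$.

Thus [3, Thm. 1] does not apply to this game, while Theorem 2 applies with $x^0=0$, $\delta=1$ and $R=1$. The relevant Lipschitz constant is also much smaller. It is at most $42+3\sqrt{20}<56$ on $\mathcal X$, and it exceeds $5\cdot10^5$ on $\Omega$.

## V. Conclusion

Given a strictly feasible starting profile, distributed v-GNE seeking requires neither infeasible plays nor any hypothesis on the game outside its feasible set. The optimal order $1/k$ is attained with constant step sizes and one exchange per iteration. Coupled equality constraints, which leave no margin, and the best dependence on the margin and the network remain open.

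## VI. Appendix

Assumption 1 holds throughout. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $\Psi$-inner product and norm. We write $\mathcal B,\mathcal C,\mathcal D,w^0$ for $\Psi^{-1}\mathcal B,\Psi^{-1}\mathcal C,\Psi^{-1}\mathcal D,\Psi^{-1}w^0$.

In this geometry $\mathcal C=\partial\varphi$, and $\|\mathcal B\|^2\le\bar\tau(\bar\rho\alpha^2+\sigma s_N)$. Hence $\|\mathcal B\|\le1/3$, and $\mathcal D$ is monotone and $\frac13$-Lipschitz continuous on $\mathcal K$. Let $P(x,z,\lambda)=(x,0,0)$, so that $\|Pw^0\|=\gamma$.

### A. The potential function

Put $p^0=u^0$, $d^0=0$ and $r^*=u^*-u^0$. As long as the iterates lie in $\mathcal K$, define
$$\begin{aligned}
r^k&=u^k-u^0,& d^k&=a_kr^k-a_{k-1}r^{k-1}\quad(k\ge1),\\
c^k&=v^k-u^k\in\mathcal Cu^k,& w^k&=c^k+\mathcal Du^k,\\
q^k&=a_k(u^k-p^k),& e^k&=a_k(\mathcal Du^k-\mathcal Dp^k).
\end{aligned}$$
This agrees with the earlier definition of $w^0$, and $\|e^k\|\le\|q^k\|/3$. For $k\ge1$,
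$$a_k(u^k-u^{k-1})=d^k-r^{k-1},\qquad a_{k-1}(u^k-u^{k-1})=d^k-r^k.\tag{7}$$
The second line of (3) gives
$$a_k(c^k+\mathcal Dp^k)=a_0w^0-d^k,\qquad a_kw^k=a_0w^0-d^k+e^k,\tag{8}$$
and these identities also hold for $k=0$. By (7), the first line of (3) reads
$$p^k+\tilde c^k=v^{k-1}+\frac{d^{k-1}-r^{k-1}}{a_k},\qquad\tilde c^k\in\mathcal Cp^k.\tag{9}$$
Combining (7) and (9),
$$a_k(\tilde c^k-c^{k-1})=q^k-(d^k-d^{k-1}).\tag{10}$$

**Proposition 2.** *Suppose that $p^j,u^j\in\mathcal K$ for all $j\le k$. Then $\langle w^k,r^k\rangle\le0$ and*
$$\|d^k-e^k-r^*\|^2+3\|e^k\|^2+\tfrac29\sum_{j=1}^k\|q^j\|^2\le M^2.\tag{11}$$
*Consequently,*
$$\|a_kw^k-a_0w^0\|\le2M,\quad\|e^k\|\le0.6M,\quad\|r^k\|\le2.2M,\quad\|d^k-r^k\|\le2.4M.\tag{12}$$

*Proof.* Fix $1\le j\le k$. Write $\Delta=d^j-d^{j-1}$ and $\omega=a_{j-1}/a_j\in[\frac12,1)$. Add the three subgradient inequalities
$$\begin{aligned}
\varphi(u^{j-1})&\ge\varphi(u^j)+\langle c^j,u^{j-1}-u^j\rangle,\\
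\varphi(p^j)&\ge\varphi(u^{j-1})+\langle c^{j-1},p^j-u^{j-1}\rangle,\\
\varphi(u^j)&\ge\varphi(p^j)+\langle\tilde c^j,u^j-p^j\rangle.
\end{aligned}$$
With the monotonicity of $\mathcal D$ on $\mathcal K$, this yields
$$\langle w^j-w^{j-1},u^j-u^{j-1}\rangle\ge\langle\tilde c^j-c^{j-1},u^j-p^j\rangle.$$
Multiply by $a_ja_{j-1}$ and use (7) and (10):
$$\langle a_jw^j,d^j-r^j\rangle-\langle a_{j-1}w^{j-1},d^j-r^{j-1}\rangle\ge\omega\langle q^j-\Delta,q^j\rangle.\tag{13}$$
By (8), $a_jw^j-a_{j-1}w^{j-1}=-\Delta+e^j-e^{j-1}$. The inner product of this vector with $d^j$ equals
$$-\tfrac12\|d^j\|^2+\tfrac12\|d^{j-1}\|^2-\tfrac12\|\Delta\|^2+\langle e^j,d^j\rangle-\langle e^{j-1},d^{j-1}\rangle-\langle e^{j-1},\Delta\rangle.$$
Define
$$E_j=a_j\langle w^j,r^j\rangle+\tfrac12\|d^j-e^j\|^2+\tfrac32\|e^j\|^2,$$
so that $E_0=0$. Then (13) becomes
$$E_j-E_{j-1}\le-\tfrac12\|\Delta\|^2-\langle e^{j-1},\Delta\rangle+\omega\langle\Delta,q^j\rangle-\omega\|q^j\|^2+2\|e^j\|^2-2\|e^{j-1}\|^2.$$
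Young's inequality gives
$$-\langle e^{j-1},\Delta\rangle\le\tfrac18\|\Delta\|^2+2\|e^{j-1}\|^2,\qquad\omega\langle\Delta,q^j\rangle\le\tfrac38\|\Delta\|^2+\tfrac23\omega^2\|q^j\|^2.$$
Moreover, $\omega-\frac23\omega^2\ge\frac13$ on $[\frac12,1]$, and $2\|e^j\|^2\le\frac29\|q^j\|^2$. Hence $E_j\le E_{j-1}-\frac19\|q^j\|^2$, and
$$E_k+\tfrac19\sum_{j=1}^k\|q^j\|^2\le0.\tag{14}$$
In particular, $\langle w^k,r^k\rangle\le0$.

Monotonicity between $u^k$ and $u^*$, together with (8), gives
$$a_k\langle w^k,r^k\rangle\ge a_0\langle w^0,r^*\rangle-\langle d^k-e^k,r^*\rangle.$$
Inserting this in (14) and completing the square proves (11).

Since $\|r^*\|\le M$, the first two bounds in (12) follow. The Cauchy–Schwarz inequality and (11), applied at each $j\le k$, give $\|d^j-r^*\|\le2M/\sqrt3\le1.2M$. The vector $r^k=(a_0d^0+\sum_{j=1}^kd^j)/a_k$ is a convex combination of the $d^j$, so $\|r^k-r^*\|\le1.2M$ as well. This proves the last two bounds. ∎

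Under the hypothesis of Proposition 2, the point $p^{k+1}$ is defined without any further evaluation of $F$. By (9), (12) and the nonexpansiveness of $\mathrm J$ and $\mathrm{Id}-\mathrm J$,
$$\|p^{k+1}-u^k\|\le\frac{2.4M}{a_{k+1}},\qquad\|\tilde c^{k+1}-c^k\|\le\frac{2.4M}{a_{k+1}}.\tag{15}$$

### B. Feasibility

**Proposition 3.** *Under Assumption 2, $p^k,u^k\in\mathcal K$ for all $k$, and Theorem 1(i) holds.*

*Proof.* Every point in the range of $\mathrm J$ has $x\in\Omega$ and $\lambda\ge0$, so only the coupling constraints need checking.

Fix a row $l$. Put $\psi(u)=(b-Ax)_l$ and $\iota=(0,0,\mathbf 1_N\otimes\mathbf e_l)$, so that $\|\iota\|=\nu$. Since $S(\mathbf 1_N\otimes\mathbf e_l)=0$, we have $\langle\mathcal Du,\iota\rangle=\psi(u)$ on $\mathcal K$. For arbitrary $u,u'$,
$$|\psi(u)-\psi(u')|=|\langle\mathcal BP(u-u'),\iota\rangle|\le\tfrac\nu3\|P(u-u')\|.\tag{16}$$

We argue by induction, starting from $p^0=u^0\in\mathcal K$. Suppose that $p^j,u^j\in\mathcal K$ for $j\le k$. The multiplier block of $c^k$ is nonpositive, so $\langle c^k,\iota\rangle\le0$. Also $\langle w^0,\iota\rangle=\psi(u^0)\ge\delta$. Thus (12) gives
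$$a_k\psi(u^k)\ge\langle a_kw^k,\iota\rangle\ge a_0\delta-2\nu M.\tag{17}$$
By (15)–(17) and Assumption 2,
$$a_k\psi(p^{k+1})\ge a_0\delta-2.8\,\nu M\ge a_0\delta/4.$$
This holds for every row. Hence $p^{k+1}\in\mathcal K$, with the margin claimed in (i), and $v^{k+1}$ and $u^{k+1}$ are defined.

From (3) and (8),
$$a_k(v^{k+1}-v^k)=(d^k-r^k)+\frac{r^k}{a_{k+1}}-\frac{a_0}{a_{k+1}}w^0-a_k(\mathcal Dp^{k+1}-\mathcal Du^k)-e^k.$$
The resolvent acts separately and nonexpansively on the $x$-block, and $a_{k+1}\ge2$. So (12) and (15) imply
$$a_k\|P(u^{k+1}-u^k)\|\le(2.4+1.1+0.8+0.6)M+\gamma\le5M+\gamma.$$
By (16), (17) and Assumption 2,
$$a_k\psi(u^{k+1})\ge a_0\delta-\tfrac\nu3(11M+\gamma)\ge a_0\delta/12>0.$$
Hence $u^{k+1}\in\mathcal K$. ∎

### C. Rates

**Proposition 4.** *If all $p^k,u^k$ lie in $\mathcal K$, then Theorem 1(ii) holds.*

*Proof.* Take $w=\tilde c^{k+1}+\mathcal Dp^{k+1}$. By (15), $a_k\|w-w^k\|\le3.2M$. Then (12) gives $\|a_kw-a_0w^0\|\le5.2M$, which proves the residual bound.

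For (4), define
$$p'=u^k+P(p^{k+1}-u^k),\qquad w'=c^k+P(\tilde c^{k+1}-c^k)+\mathcal Dp'.$$
The point $p'$ lies in $\mathcal K$ and has action block $\tilde x^{k+1}$. Since $\mathcal C$ is block-separable, $w'\in\mathcal Cp'+\mathcal Dp'$. As above, $\|a_kw'-a_0w^0\|\le5.2M$.

Write $\bar u=\bar u(y)$. By (12) and (15), $\|p'-\bar u\|\le3.4M+\|\bar u-u^0\|$. Lemma 1(ii) therefore gives
$$a_k\Gamma(\tilde x^{k+1},y)\le a_0\langle w^0,p'-\bar u\rangle+5.2M\big(3.4M+\|\bar u-u^0\|\big).$$
Split $p'-\bar u=(p'-u^k)+r^k+(u^0-\bar u)$ and estimate the three terms.

- The vector $p'-u^k$ has only an action block, so $a_0\langle w^0,p'-u^k\rangle\le2.4M\gamma$ by (15).
- Since $\langle w^k,r^k\rangle\le0$, we have $a_0\langle w^0,r^k\rangle\le\langle a_0w^0-a_kw^k,r^k\rangle\le4.4M^2$.
- The term $\langle w^0,u^0-\bar u\rangle$ equals $h^\top(x^0-y)$.

Adding these estimates proves (4). ∎

### D. Convergence of the iterates

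The usual argument for Halpern iterations [4], [23] projects the anchor onto the set of zeros. By Example 2, $\mathcal Z$ need not be convex, so we project onto a larger set.

**Proposition 5.** *If all $p^k,u^k$ lie in $\mathcal K$, then Theorem 1(iii) holds.*

*Proof.* By (11) and (12), the sequence $(u^k)$ is bounded, and $q^k$, $e^k$ and $w^k$ tend to zero. The set $\mathcal K$ and the graph of $\mathcal C$ are closed, and $\mathcal D$ is continuous on $\mathcal K$. Hence every cluster point of $(u^k)$ lies in $\mathcal Z$.

Define
$$\widetilde{\mathcal Z}=\{u:\langle w,u'-u\rangle\ge0\ \text{ for all }u'\in\mathcal K,\ w\in\mathcal Cu'+\mathcal Du'\}.$$
This set is closed and convex, and it contains $\mathcal Z$ by monotonicity. Let $u^\circ$ be the projection of $\hat u$ onto $\widetilde{\mathcal Z}$. Put
$$t^k=u^k-u^\circ,\qquad\eta_k=\langle\hat u-u^\circ+e^k,t^k\rangle.$$
All cluster points of $(u^k)$ lie in $\widetilde{\mathcal Z}$, so the projection inequality gives $\limsup_k\eta_k\le0$.

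By (8),
$$a_kw^k=\hat u-u^\circ+e^k-a_kt^k+a_{k-1}t^{k-1}.$$
Since $u^\circ\in\widetilde{\mathcal Z}$, we have $\langle w^k,t^k\rangle\ge0$. Therefore
$$a_k\|t^k\|^2\le a_{k-1}\langle t^{k-1},t^k\rangle+\eta_k\le\tfrac{a_{k-1}}2\|t^{k-1}\|^2+\tfrac{a_k}2\|t^k\|^2+\eta_k.$$
Summing gives
$$\|t^k\|^2\le\frac1{a_0+k}\Big(a_0\|t^0\|^2+2\sum_{j=1}^k\eta_j\Big).$$
The limit superior of the right-hand side is at most zero. Thus $u^k\to u^\circ$, and $u^\circ\in\mathcal Z$ because it is a cluster point. Finally, $p^k-u^k=-q^k/a_k\to0$, and Lemma 1(i) identifies the limit. ∎
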